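# Near-Optimal Link Monitoring in Hyperbolic Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract—** A network monitor observes the links of a BFS-tree rooted at its node. Breitbart, Dragan and Gobjuka asked for the fewest monitors that observe every link, either for any choice of the trees (the A-Problem) or for a coordinated choice (the E-Problem), and gave logarithmic approximations. We obtain the ratio 1+ε on unweighted δ-hyperbolic graphs of maximum degree Δ, for all fixed δ, Δ and ε>0. For the A-Problem our algorithm is deterministic, takes linear time and allows arbitrary nonnegative monitor costs. For the E-Problem with unit costs it takes polynomial time. We prove that both problems remain NP-hard for some fixed δ and Δ. By known hardness results, neither assumption can be dropped for the A-Problem unless P=NP. The method also gives approximation schemes for metric dimension and geodetic sets on the same graphs, and shows that metric dimension is fixed-parameter tractable in solution size plus hyperbolicity, with no assumption on degrees.

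**Classification:** Approximation Algorithms, BFS-tree, Hyperbolicity, Network Monitoring

## I. INTRODUCTION

An operator who wants to measure every link of a network has to place monitors so that their routing trees cover all links. Each monitor costs money and generates traffic, so there should be as few as possible. Breitbart, Dragan and Gobjuka [1] observed that the answer depends on who breaks ties between shortest paths. In their A-Problem the monitors must succeed however ties are broken. In their E-Problem the operator selects the trees. They gave O(ln|V|)-approximations for both problems and stated matching lower bounds.

These lower bounds concern arbitrary graphs, whereas communication networks have additional structure. Narayan and Saniee [2] examined the ten Rocketfuel ISP maps, the collection also used in [1], and found them negatively curved: the measured thinness of their geodesic triangles never exceeded 3. This property is formalized by Gromov hyperbolicity. A second natural restriction is a bound on the number of interfaces of a router. Neither restriction helps alone, since the A-Problem is logarithmically hard to approximate both on graphs of diameter 4 and on graphs of maximum degree 3 [3].

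In this paper we show that the two restrictions together remove the logarithmic barrier. For fixed hyperbolicity and maximum degree, the A-Problem has a linear-time approximation scheme, even with costs, and the E-Problem has a polynomial-time approximation scheme. Exact solution remains NP-hard.

There are two obstacles. These graphs can contain grids with Ω(|V|) nodes, so their treewidth is unbounded. Also, a monitor observes links arbitrarily far from itself, and an error of one hop changes the links it observes. Hence we can neither solve pieces of the network independently nor replace the network by an approximating tree. We instead sort the monitors into nested classes that record exact distance information. In a suitable hierarchy of the network, most monitors of an optimal solution need to be accounted for only once.

Section II reviews earlier work. Section III defines the problems and proves their hardness. Section IV builds the hierarchy, and Section V derives the algorithms from it. Section VI lists the remaining questions.

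## II. RELATED WORK

Bejerano and Rastogi [4] studied monitor placement when the tree of each node is fixed in advance. The two problems considered here come from [1]. Foucaud et al. [3] studied the solutions of the A-Problem under the name *distance-edge-monitoring sets* and proved the hardness results quoted above. We know of no earlier constant-factor approximation for either problem on hyperbolic graphs of bounded degree.

Network verification with all-shortest-path queries is the metric dimension problem [5]. Already for maximum degree 3, this problem is W[2]-hard and has no o(log|V|)-approximation unless P=NP [6]. The closest positive result is by Belmonte et al. [7]. They solve it exactly when the degree and the tree-length are bounded, and deduce that it is fixed-parameter tractable in solution size plus tree-length. Their graphs have bounded treewidth. Hyperbolicity is at most tree-length, and it can stay bounded while tree-length grows (see [8]). Corollary V.1 therefore extends their second result. Our *views* are essentially their distance projections.

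Earlier approximation algorithms under negative curvature concern covering by balls [9], tours and Steiner trees [10], [11], and planar graphs [8]. In [12], exact distances in hyperbolic graphs of bounded degree are handled by a tree-like data structure.

We borrow several techniques. Lemmas IV.2 and IV.3(b) adapt Cannon's argument that hyperbolic groups have finitely many cone types [13]. Dynamic programming over a random hierarchy goes back to Arora [14]. Analyzing local search by dividing the union of two solutions follows [15], [16]. As in [8], our hardness proof puts a hard instance in a hyperbolic host and neutralizes the host with pendant gadgets.

## III. MODEL

A network is a connected unweighted graph G=(V,E) with n nodes and maximum degree at most Δ, where Δ≥2. We write d for its distance and B(v,r) for the ball of radius r around v. The *Gromov product* is

(a|b)_w = (d(a,w)+d(b,w)−d(a,b))/2.

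The graph is *δ-hyperbolic* if, for all nodes a, b, c, w,

(a|c)_w ≥ min{(a|b)_w, (b|c)_w} − δ.  (1)

We assume that a positive integer δ with this property is given.

A BFS-tree rooted at r is obtained by joining every node v≠r to one neighbor that is closer to r. We study the following problems from [1].

- **A-Problem:** Find a smallest R⊆V such that every choice of one BFS-tree for each root in R covers E.
- **E-Problem:** Find a smallest R⊆V such that some choice of one BFS-tree for each root in R covers E.

An edge is *unavoidable* by r if one of its ends is the only neighbor of the other end that is closer to r. A set R is feasible for the A-Problem exactly when every edge is unavoidable by some node of R [1].

The *ρ-view* of a node p at a node v is the function u ↦ d(p,u)−d(p,v) on B(v,ρ). A *view problem of radius ρ* has a test at each node v, which accepts or rejects sets of ρ-views at v. Supersets of accepted sets must be accepted. A set R is feasible if, at every v, the test accepts the set of views of the nodes of R. We assume that V is feasible. Given costs c(p)≥0, the goal is a feasible set of least total cost.

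**Observation 1:** The A-Problem is a view problem of radius 2, since the 2-view of r at v determines which edges at v are unavoidable by r.

The E-Problem is different, because edges compete for the same tree. Call a pair (r,v) with r∈R a *slot at v*. An edge vw can *use* this slot if d(r,w)=d(r,v)−1. Then R is feasible exactly when the edges can be assigned distinct slots that they can use. Bipartite matching decides this and produces the trees.

Call an edge *free* if it has an end in R, or if it can use at least Δ slots at one of its ends.

**Observation 2:** If the edges that are not free can be assigned distinct slots, then R is feasible for the E-Problem.

Indeed, an edge vw with w∈R takes the slot (w,v), which no other edge can use. An edge that can use Δ slots at v competes for them with at most Δ−1 other edges.

**Theorem III.1:** There is an absolute constant δ₀ such that both the A-Problem and the E-Problem are NP-hard on δ₀-hyperbolic graphs of maximum degree at most 17.

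*Proof:* Vertex cover is NP-hard on planar graphs of maximum degree 3 [17], and we may assume that there are no isolated nodes. Such a graph can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths [18]. Subdivide each edge at its interior grid points, skipping one point if their number is odd. Subdividing an edge twice raises the vertex cover number by one. So it is NP-hard to compute the vertex cover number τ(H) of a graph H of maximum degree 3 whose nodes are distinct points of a 2^h×2^h grid, with adjacent nodes at grid distance at most 2.

*The host.* Let Q have layers j=0,…,h. Layer j is the 2^j×2^j grid with both diagonals in every cell. For j≥1, its node (α,α′) is joined to its parent (⌊α/2⌋,⌊α′/2⌋) in layer j−1. Let o be the node of layer 0, and let |a| be the layer of a. Let m(a,b) be the last layer in which a and b have equal or adjacent ancestors, a node being its own ancestor.

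Passing to parents turns a distance k within a layer into a distance of at most ⌈k/2⌉. Hence m(a,c) ≥ min{m(a,b),m(b,c)}−1. Clearly d_Q(a,b) ≤ |a|+|b|−2m(a,b)+1.

Conversely, take an a–b path whose least layer is t and which has k edges inside layers. Its length is at least |a|+|b|−2t+k. The ancestors of a and b in layer t are within distance k in that layer, so m(a,b) ≥ t−⌈log₂ max{k,1}⌉. Since k−2⌈log₂ max{k,1}⌉ ≥ −1, the length is at least |a|+|b|−2m(a,b)−1.

Thus (a|b)_o differs from m(a,b) by at most 1/2, and (1) holds in Q for w=o with δ=2. Changing the base point at most doubles δ [19, Ch. III.H.1], so Q is 4-hyperbolic.

*The instance.* For u∈V(H), let q_u be the corresponding node of layer h. Take Q together with a separate copy of V(H), without its edges. For every edge e=uv of H, add a triangle x_e y_e z_e. Join both x_e and y_e to q_u and q_v, and join x_e to u and v. Call the nodes of Q and the nodes z_e *hubs*, and let N be their number. Finally, attach a pendant triangle to each hub. The resulting graph G has maximum degree at most 17.

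Map u to q_u, and map x_e, y_e, z_e to q_u for one end u of e. Fix the nodes of Q, and map each pendant triangle to the image of its hub. This map moves nodes by at most 3, and it sends adjacent nodes to nodes at distance at most 2 in Q. So G and Q are quasi-isometric with absolute constants. A geodesic space quasi-isometric to a hyperbolic geodesic space is hyperbolic, with a constant depending only on the given constants [19, Ch. III.H.1]. This yields δ₀.

*Both optima are at least N+τ(H).* A BFS-tree contains no edge whose ends are equidistant from its root. Therefore each pendant triangle needs a root at one of its two outer nodes.

Now let e=uv and r∉{x_e,y_e,u,v}. Every neighbor of y_e other than x_e is adjacent to x_e, so d(r,x_e) ≤ d(r,y_e). A shortest path from r to x_e either arrives from y_e or from a neighbor of y_e, or it ends, up to symmetry, with x_f,u,x_e for some edge f at u. In the last case we can replace this ending by x_f,q_u,y_e. Hence d(r,x_e)=d(r,y_e).

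So {x_e,y_e,u,v} must contain a root. Replacing roots at x_e or y_e by an end of e gives a vertex cover of H.

*Both optima are at most N+τ(H).* Take a minimum vertex cover of H and one outer node of each pendant triangle. The root in a pendant triangle makes unavoidable its outer edge and every edge at its hub outside the triangle. The other two edges of the triangle are unavoidable by the root of any other triangle. The edges ux_e and vx_e are unavoidable by the root attached to z_e. The edge x_e y_e is unavoidable by both u and v. So this set is feasible for both problems. ∎

## IV. DECOMPOSITION OF THE NETWORK

Fix a node o and a BFS-tree T rooted at o. The *depth* of v is |v|=d(o,v). For t≤|v|, let v[t] be the node of depth t on the path of T from o to v. We begin with standard facts.

**Lemma IV.1:**

(a) If a′ and b′ lie at distance t from w on shortest paths from w to a and to b, then d(a′,b′) ≤ 4δ+2max{0, t−(a|b)_w}.

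(b) Every shortest a–b path has a node within distance (a|b)_w+2δ+1/2 of w.

(c) For any nodes x₀,…,x_k with k≥1, (x₀|x_k)_w ≥ min_j (x_{j−1}|x_j)_w − δ⌈log₂k⌉.

(d) If all nodes of a shortest a–b path have depth at least t, then d(a[t],b[t]) ≤ 9δ.

*Proof:* (a) Two applications of (1) give (a′|b′)_w ≥ min{t,(a|b)_w}−2δ. Moreover, d(a′,b′)=2t−2(a′|b′)_w.

(b) For z on the path, (a|z)_w+(z|b)_w=(a|b)_w+d(w,z). As z moves from a to b, the difference (a|z)_w−(z|b)_w falls in unit steps from a nonnegative to a nonpositive value. Choose z where its absolute value is at most 1/2, and apply (1) to a, z, b.

(c) Split the sequence in halves and use (1) inductively.

(d) By (b), (a|b)_o ≥ t−2δ−1/2. Now apply (a). ∎

### A. Sites and classes

Fix a radius ρ and put M=max{17δ,ρ}. The nodes of depth iM are the *sites of level i*. A *view at a site* always means a 2M-view. The site of a node v is v[M⌊|v|/M⌋]. A view at this site determines the ρ-view at v.

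Let N_i(p) be the set of level-i sites within distance M of p[iM], and let N_i(p)=∅ if |p|<iM. We say that p is *near* the sites of N_i(p). Every node is near o.

We partition the nodes of depth at least iM into *level-i classes*. Put t=(i+3)M and β_p(u)=d(p,u)−|p|.

- A node of depth less than t forms a class by itself.
- Nodes p and q of depth at least t lie in the same class if p[t]=q[t] and β_p(u)=β_q(u) for all u with |u|≤t.

Every level-(i+1) class is contained in a level-i class. The members of a level-i class are near the same sites of levels i and i+1. They also have the same view at every site of these two levels. We may therefore speak of the nearness and the views of a class at these sites.

In the next lemma, "bounded" and "linear" refer to fixed δ, Δ and ρ.

**Lemma IV.2:** The number of level-i classes near a level-i site is bounded. In linear time one can compute:

- the classes and their containments between consecutive levels;
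- a cheapest member of each class;
- for each level-i class near a level-i site x, its views at x and at the level-(i+1) sites in B(x,2M).

*Proof:* Let |p|≥t=(i+3)M. Let W be the set of nodes of depth t in B(p[t],9δ). If |u|≤t, then by Lemma IV.1(d) the first node of depth t on a shortest path from p to u belongs to W. Hence

β_p(u) = min_{w∈W} (β_p(w)+d(w,u)).  (2)

The class of p is thus described exactly by p[t] and the values of β_p on W. These values are integers between −t and −t+9δ. If p is near x, then p[t] lies within distance 4M of x. The same holds for p itself when iM≤|p|<t. This proves the bound.

Compute the descriptions level by level, starting from the deepest. For a node of depth less than t+M, a search of bounded radius suffices. Deeper nodes lie in level-(i+1) classes whose descriptions are known, and (2) converts these into level-i descriptions. Cheapest members are passed along at the same time. The required views follow from (2), or from a direct search if |p|<t. Every distance d(w,u) needed here is between nodes at bounded distance. ∎

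Fix an integer Λ≥2, depending only on δ, Δ and ρ, that bounds three quantities: the size of a ball of radius 2M, the number of views at a site, and the number of level-i classes near a level-i site. Put θ=1−1/Λ.

### B. A family of trees

Color V greedily with Λ colors so that distinct nodes within distance 2M have different colors. Let L be a positive integer. A *seed* is a sequence ω=(ω₀,…,ω_{L−1}) of colors.

Each seed defines a tree F_ω on the sites, rooted at o. Let y be a site of level i+1. If some level-i site within distance 4δ of y[iM] has color ω_{i mod L}, then that site is unique and is the parent of y. Otherwise the parent of y is y[iM]. From now on, parents, children and ancestors refer to F_ω. A site has at most Λ children.

A set of level-i sites *merges* if its members have the same ancestor at level max{i−L,0}.

**Lemma IV.3:** Let y be a level-(i+1) site with parent x, and let p be any node.

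(a) If p is near y, then p is near x.

(b) If p is not near x, then every u∈B(y,2M) satisfies

d(p,u) = min_{z∈B(x,2M)} (d(p,z)+d(z,u)).  (3)

In particular, the view of p at x determines its view at y.

(c) For every fixed level j and a uniformly random seed, N_j(p) merges with probability at least 1−θ^L.

*Proof:* Put t=iM.

(a) We have (y|p[t+M])_o ≥ t. Lemma IV.1(a) gives d(y[t],p[t]) ≤ 4δ, and so d(x,p[t]) ≤ 8δ ≤ M.

(b) It suffices to show that a shortest path from u to p meets B(x,2M).

Suppose first that (u|y)_o<t. By (1), (u|y[t])_o ≥ (u|y)_o−δ. Therefore

d(u,y[t]) ≤ d(u,y)−M+2δ ≤ M+2δ,

and u itself lies in B(x,2M).

Suppose now that (u|y)_o≥t. Then |u|≥t and d(u[t],y[t]) ≤ 4δ, so d(u[t],x) ≤ 8δ. If the whole path had depth at least t, Lemma IV.1(d) would give d(p[t],x) ≤ 17δ, and p would be near x. So the path has a first node w of depth t. Applying Lemma IV.1(d) to its part from u to w gives d(w,x) ≤ 17δ.

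(c) We may assume that j>L and N_j(p)≠∅. For k=j−L,…,j−1, consider the event that p[kM] has color ω_{k mod L}. These L events are independent, and each has probability 1/Λ. If the event for k occurs, the proof of (a) shows that every site of N_{k+1}(p) has parent p[kM]. By (a), N_{k+1}(p) contains all level-(k+1) ancestors of N_j(p). ∎

### C. Grouping the sites

Order V arbitrarily and let P⊆V. A node p∈P is *live at level i* if it is the first member of P in its level-i class. Since classes are nested, the levels at which p is live form an interval from some h(p) to ⌊|p|/M⌋. This interval does not depend on the seed. At most Λ nodes are live at level i and near a given level-i site.

Suppose that the sites of each level are partitioned into *groups*. We say that p *ends* in a level-i group X if i≥h(p), X meets N_i(p), and no child of a site of X belongs to N_{i+1}(p). Let e(p) be the number of groups in which p ends. Our dynamic program will pay for p at most e(p) times. The next lemma, which is the main step, makes the groups small while keeping e(p) close to 1 on average.

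Put s=Λ^{L+2}+1 and J=1+⌈log₂s⌉.

**Lemma IV.4:** For every P⊆V and all nonnegative costs, there are a seed and a partition of each level into groups such that:

(i) every group has diameter at most 2Ms in G;

(ii) the parents of the sites of a group lie in a single group;

(iii) Σ_{p∈P} e(p)c(p) ≤ (1+Λ(J+2)²θ^L)·c(P).

*Proof:* Fix a seed. Call p∈P *good* if N_i(p) merges for every i with h(p)≤i≤h(p)+J, and *bad* otherwise. Each p creates *links* between distinct sites of the same level.

- A good p links all pairs in N_i(p) for every i≥h(p). For i<h(p), it links all pairs of level-i ancestors of sites in N_{h(p)}(p).
- A bad p links, for every i>h(p)+J, those pairs in N_i(p) that have a common ancestor at level h(p)+J.

The groups are the connected components formed by the links. By Lemma IV.3(a), the parents of linked sites are equal or linked, which proves (ii). The same lemma shows that every level-i link of p lies inside N_i(p). Linked sites are therefore at distance at most 2M.

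*Proof of (i).* It suffices to show that each group has fewer than s sites. Call a level-i link *old* if it is created by some p with i>h(p)+J. Any other link is created by a good node, and its two ends merge.

Suppose that s sites of level i are spanned by a tree of links, and let x₀ be one of them. Let p, with i>h(p)+J, create a link of this tree. There is a sequence of at most s steps from x₀ to p[iM], each joining two nodes of depth iM at distance at most 2M. By Lemma IV.1(c),

(x₀|p[iM])_o ≥ (i−1)M−δ⌈log₂s⌉ ≥ (i−J)M.

By Lemma IV.1(a), p is near the site x₀[(i−J)M]. It is also live at level i−J. So there are at most Λ such nodes p.

Each of them creates at most Λ−1 links of the tree, because |N_i(p)|≤Λ. Deleting the old links thus leaves at most Λ² parts. Each part merges, so it has at most Λ^L sites. This gives s≤Λ^{L+2}, a contradiction.

*Proof of (iii).* If p is good and i≥h(p), then N_i(p) lies in one group, which contains the parents of N_{i+1}(p). So p ends only at its last level, and e(p)=1.

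Let p be bad. It ends in at most Λ(J+1) groups of levels up to h(p)+J. Suppose that it ends in a group X of a later level i. Choose a site of X∩N_i(p), and let w∈N_{h(p)+J}(p) be its ancestor. All descendants of w in N_i(p) lie in X, and hence w has no descendant in N_{i+1}(p). So i is the last level at which p is near a descendant of w, and w determines X. Therefore e(p)≤Λ(J+2).

For a random seed, p is bad with probability at most (J+1)θ^L by Lemma IV.3(c). So (iii) holds in expectation, and hence for some seed. ∎

For fixed Λ we have J=O(L). The factor in (iii) therefore tends to 1 as L grows.

## V. APPROXIMATION ALGORITHMS

### A. The A-Problem

We treat all view problems together. Additions and comparisons of costs count as single steps.

**Theorem V.1:** Let ε>0. For every view problem of radius ρ on a δ-hyperbolic graph of maximum degree Δ, a deterministic algorithm finds a feasible set of cost at most 1+ε times the optimum. It uses f(ε,δ,Δ,ρ)·n steps and test evaluations, for a computable function f.

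*Proof:* Choose L with Λ(J+2)²θ^L≤ε. For each seed we run the following dynamic program.

A *state* of level i is a triple S=(X,𝒞,σ), where:

- X is a nonempty set of level-i sites of diameter at most 2Ms;
- 𝒞 is a set of level-i classes, each near some site of X;
- σ assigns to each x∈X a set σ(x) of views at x.

Each class in 𝒞 is a promise to buy one of its members. The set σ(x) records the views of monitors that are not near x.

The *supply* at x consists of σ(x) and the views at x of those classes of 𝒞 that are near x. The state is *valid* if, for every node v whose site x lies in X, the test at v accepts the ρ-views obtained from the supply at x.

A *refinement* of S partitions the children of the sites of X into sets Y₁,…,Y_m of diameter at most 2Ms, with m=0 if there are no children. For each j it also chooses a set 𝒞_j of level-(i+1) classes, each near some site of Y_j. This defines states S_j=(Y_j,𝒞_j,σ_j). For a child y∈Y_j of x, the set σ_j(y) consists of:

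- the views at y obtained from σ(x) by (3);
- the views at y of the classes of 𝒞 that are near x but not near y.

The refinement *buys* a cheapest member of every class of 𝒞 that contains no class of 𝒞₁∪…∪𝒞_m. The *initial* states are the states ({o},𝒞,σ) with σ(o)=∅. The algorithm is given in Figure 1.

```
Input:  A view problem on G, costs c, and ε > 0
Output: A feasible set R

for each seed ω do
    generate all states reachable from the initial states
    for each such state S, deepest levels first, do
        if S is not valid then val(S) := ∞
        else val(S) := minimum, over the refinements of S, of
                 (cost of its purchases) + val(S_1) + ... + val(S_m)
choose a seed and an initial state of least value
return the nodes bought by the minimizing refinements below it
```
*Fig. 1. The approximation scheme for view problems.*

*Feasibility.* An initial state of finite value yields a tree of valid states whose sets X partition the sites. Let R be the set of nodes bought in this tree. Its cost is at most the value of the initial state.

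By induction from the leaves, every class listed in one of these states contains a node of R. Indeed, either a member of it is bought, or it contains a class listed at the next level.

By induction from the root, every view in σ(x) is the view of a node of R that is not near x. This uses parts (a) and (b) of Lemma IV.3. Every supply therefore consists of views of nodes of R, and R is feasible.

*Cost.* Let P be an optimal solution, and take the seed and groups given by Lemma IV.4. For a level-i group X, let 𝒞(X) be the set of level-i classes that meet P and are near some site of X. By (i) and (ii), these choices define an initial state and a tree of refinements below it.

We claim that σ(x) is exactly the set of views at x of the nodes of P that are not near x. This is true at o. For a child y of x, a node of P that is not near y is either not near x, or it lies in a class of 𝒞(X) that is near x but not near y. These are the two cases in the definition of σ_j(y), so the claim follows by induction. Thus the supply at x is the set of all views of P at x, and all these states are valid.

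Suppose that the refinement at a level-i group X buys a member of a class C. Let p be the first member of P∩C. The purchase costs at most c(p). The node p is live at level i, and X meets N_i(p). No child of a site of X lies in N_{i+1}(p), since otherwise the level-(i+1) class of p would be listed in the refinement. So p ends in X. Distinct classes of 𝒞(X) give distinct nodes p. By (iii), the total cost is at most

Σ_{p∈P} e(p)c(p) ≤ (1+ε)c(P).

*Time.* There are Λ^L seeds. Each site belongs to a bounded number of states, and each state has a bounded number of refinements. After the preprocessing of Lemma IV.2, handling a state requires only a ball of bounded radius and a bounded number of tests. ∎

Observation 1 now gives our main result.

**Theorem V.2:** For all fixed δ, Δ and ε>0, the A-Problem with nonnegative monitor costs has a deterministic (1+ε)-approximation in O(|V|) time on δ-hyperbolic graphs of maximum degree Δ.

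### B. The E-Problem

For the E-Problem we use the local search of Figure 2. It makes at most n improvements, and it finds each one by solving n^{O(k)} matching problems.

```
Input:  A graph G and an integer k
Output: A set R of roots and BFS-trees that cover E

set R := V
while some feasible R' has |R'| < |R| and |R \ R'| ≤ k do
    set R := R'
return R and the trees given by an assignment of slots
```
*Fig. 2. The approximation scheme for the E-Problem.*

**Theorem V.3:** For all δ, Δ and ε>0 there is a computable k such that the algorithm of Figure 2 is a (1+ε)-approximation for the E-Problem on δ-hyperbolic graphs of maximum degree Δ.

*Proof:* We use Section IV with ρ=2. Put γ=Δ^{Δ+1}, which bounds the size of a ball of radius Δ. Choose L so that η=Λθ^L satisfies

12(γ+1)η ≤ ε/(1+ε).

Put b=12ΔΛ^{L+1} and k=⌈2b+Λb/η⌉. Let R be the output, let R* be an optimal solution, and let P=R∪R*. The nodes of P are of three *kinds*, according to whether they lie in R only, in R* only, or in both.

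*Step 1: Bags.* Two nodes have the same *type* at a level-i site x in either of two cases:

- both are near x, and they lie in the same level-i class;
- neither is near x, and they have the same view at x.

There are at most 2Λ types at x, and the type determines the view. For each kind and each type, put the first Δ nodes of P of that kind and type into a bag K(x), or all of them if there are fewer. Then |K(x)|≤6ΛΔ. Every p∈P lies in the bag of its own site, because its class there is a singleton.

Let g(p) be the least level at which p is among the first Δ nodes of its kind in its class. Consider the subgraph of F_ω induced by the sites whose bags contain p. We claim that the top site of each of its components lies in N_{g(p)}(p).

This is clear if the top site is o. Otherwise, let the top site y have parent x. Suppose that p is not near y. Then every node that has the type of p at x also has the type of p at y. This follows from the definition of classes if p is near x, and from Lemma IV.3(a),(b) if it is not. So p∈K(y) implies p∈K(x), a contradiction. Hence p is near y, and also near x. Since p∈K(y)∖K(x), the level of y is g(p), as claimed.

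Thus p has at most Λ components. If N_{g(p)}(p) merges, add p to the bags of all ancestors of these sites of level at least g(p)−L. This joins the components of p into one. A bag gains nodes only from descendants at most L levels below it, so the enlarged bags have size at most b. By Lemma IV.3(c), we can fix a seed for which the number of components, summed over P, is at most (1+η)|P|.

*Step 2: Pieces.* The *weight* of a site is the number of components with their top at that site. It is at most b. Process F_ω from the leaves. Cut the edge above a site whenever the subtree still attached to that site has weight at least b/η. This makes at most η(1+η)|P|/b cuts, and every resulting piece has weight at most b+Λb/η.

Let P_j be the union of the enlarged bags of piece j. A node of P_j either has the top of a component in this piece, or lies in the bag directly below the cut edge above the piece. Hence |P_j|≤k, and

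Σ_j |P_j| ≤ (1+η)²|P| ≤ (1+3η)|P|.

Let D_j be the set of nodes of P_j that also belong to some P_l with l≠j, and put I_j=P_j∖D_j. The sets P_j cover P, so

Σ_j |D_j| ≤ 2(Σ_j |P_j|−|P|) ≤ 6η|P|.  (4)

*Step 3: Exchanges.* Define

R_j = (R∖I_j) ∪ (R*∩I_j) ∪ ⋃_{p∈D_j} B(p,Δ).

This set contains R*∩P_j, and it contains R∩P_l for every l≠j. We show that it is feasible. In what follows, "free" refers to R_j.

Fix slot assignments for R and for R*. Attach each edge e to the site x of one of its ends. The view of a root at x determines which of its slots e can use. Let (r,v) be the slot of e in the assignment for R* if x lies in piece j, and its slot in the assignment for R otherwise.

If r∉K(x), then K(x) contains Δ nodes with the same kind and view as r. All of them lie in R_j, so e is free. If r∈K(x), then r∈R_j, and we let e claim the slot (r,v).

Two edges can claim the same slot (r,v) only if they follow different assignments. In that case r∈D_j, so B(r,Δ)⊆R_j. Let vw be either of the two edges.

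- If d(r,v)<Δ, then v∈R_j, and the edge is free.
- Otherwise, take a shortest path from r to v through w. For each of its first Δ nodes r′, the edge can use the slot (r′,v). So the edge is again free.

The edges that are not free therefore claim distinct slots. By Observation 2, R_j is feasible.

*Step 4: Counting.* Since |R∖R_j|≤k and the search has stopped, |R_j|≥|R|. Therefore |R∩I_j| ≤ |R*∩I_j|+γ|D_j|. Summing over j, and using (4) and |P|≤2|R|, we get

|R| ≤ |R*|+(γ+1)Σ_j|D_j| ≤ |R*|+12(γ+1)η|R|.

By the choice of L, |R|≤(1+ε)|R*|. ∎

### C. Other placement problems

A set R is *resolving* if for every two distinct nodes u, v some p∈R has d(p,u)≠d(p,v). The least size of such a set is the *metric dimension*. A set R is *geodetic* if every node lies on a shortest path between nodes of R. Both conditions involve nodes that are far apart, but in a hyperbolic graph they can be read from views.

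**Lemma V.1:** If p and q have the same 6δ-view at m and (p|u)_m≤2δ, then (q|u)_m=(p|u)_m.

*Proof:* For a node r, define

φ(r) = max_{z∈B(m,6δ)} (d(r,m)+d(u,m)−d(r,z)−d(z,u))/2.

This depends only on the view of r, so φ(p)=φ(q). The triangle inequality gives φ(r)≤(r|u)_m. By Lemma IV.1(b), equality holds whenever (r|u)_m≤3δ. It remains to exclude (q|u)_m>3δ.

In that case, take z on a shortest path from m to q with d(m,z)=min{6δ,d(m,q)}>3δ. The term of z in φ(q) equals (z|u)_m, which exceeds 2δ by (1). This contradicts φ(p)≤2δ. ∎

**Corollary V.1:**

(a) On δ-hyperbolic graphs of maximum degree Δ with nonnegative node costs, a cheapest resolving set and a cheapest geodetic set can be (1+ε)-approximated in time f(ε,δ,Δ)·n³.

(b) On δ-hyperbolic graphs of arbitrary degree, one can decide in time f(k,δ)·n³ whether the metric dimension is at most k.

*Proof:* (a) We show that both are view problems of radius 6δ. A node m lies on a shortest p–p′ path exactly when (p|p′)_m=0. By two applications of Lemma V.1, this depends only on the views of p and p′ at m.

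For resolving sets, assign each pair u≠v to a node m on a shortest u–v path with |d(u,m)−d(v,m)|≤1. Suppose that d(p,u)=d(p,v). Then (p|u)_m and (p|v)_m differ by at most 1/2, and by (1) the smaller is at most δ. By Lemma V.1, every q with the same view as p at m has d(q,u)=d(q,v). So the view at m determines whether a node resolves the pair. The test at m checks all pairs assigned to m.

All distances, the assignment of pairs, and a representative node for each view can be tabulated within the stated time. Each test then takes O(n²) time for fixed δ and Δ. Now apply Theorem V.1.

(b) The neighbors of a node have at most 3^k different vectors of distances to k given nodes. We may therefore reject if the maximum degree exceeds 3^k. Otherwise apply (a) with unit costs and ε=1/(k+1). If the optimum is at most k, the output is optimal. ∎

## VI. CONCLUSION

On unweighted networks of bounded hyperbolicity and bounded degree, both monitoring problems of [1] can be approximated within any factor greater than one, although both remain NP-hard. For the A-Problem this takes linear time, and by [3] both restrictions are needed unless P=NP.

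These are results on complexity, and we report no experiments. The constants grow very quickly with δ, Δ and 1/ε, and measured ISP maps contain nodes of high degree, so the algorithms are not practical as they stand. We leave open whether the E-Problem has a scheme that allows costs, or one whose exponent is independent of ε.
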